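\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\bS}{\bar{\mathscr{S}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smax}{\mathtt{smax}}
\newcommand{\yq}{\widehat y_q}
\newcommand{\ygd}{\widehat y_q^{\,\mathsf{gd}}}
\newcommand{\Bayes}{\mathsf{BayesRisk}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Multi-Head Softmax Attention as Debiased Gradient Descent:\\ A Short Proof of Approximation, Optimality, and Bayes Risk}
\author{Claude}
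\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Pan, Chen and Yang proved a three-part theorem on multi-head softmax attention for in-context linear regression. Heads of opposite signs approximate a debiased gradient descent predictor. Minimizing an explicit approximate loss selects this predictor. Its risk is within an explicit factor of the Bayes risk. We give a short, self-contained proof of all three parts. It uses one Taylor expansion, a sum-of-squares identity, a rotation of the sample, and Jensen's inequality, and it needs no random matrix theory. The same argument removes the side conditions of the theorem and improves the Bayes factor.
\end{abstract}

\begin{quote}
\textbf{TL;DR:} Let $F(t)$ be the output of one head with key-query scale $t$.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item \textbf{Approximation:} Debiased gradient descent is $\eta F'(0)$, and two opposite heads form a difference quotient of $F$.
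\item \textbf{Optimality:} The approximate loss is a constant plus a sum of squares.
\item \textbf{Bayes Risk:} Centering costs exactly one example, and the Bayes risk needs only a lower bound, which convexity supplies.
\end{itemize}
\end{quote}

\section{Introduction}

In-context linear regression is a standard test case for the theory of transformers \citep{garg2022}. \citet{he2025} observed that a trained one-layer softmax model splits its active heads into a positive and a negative group with a common small key-query (KQ) scale. Their main theorem, stated in \S4.3 of their paper and proved in its Appendix~D, explains what this model computes. It settles three questions:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(a)] How far is such a model from one step of gradient descent (GD) on centered covariates?
\item[(b)] Which model of this form minimizes their approximate loss?
\item[(c)] How much risk does that model incur beyond the Bayes predictor?
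\end{itemize}
We show that each answer follows from a brief elementary calculation.

\subsection{Our Contributions}

We prove the whole theorem without using any lemma of \citet{he2025}. The proof also gives the following improvements.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(a)] The approximation bound holds for every prompt length and every KQ scale.
\item[(b)] The optimal value is the infimum over all KQ and output-value (OV) scalars, including those with unequal KQ magnitudes. Within the original parameter space, every minimizing sequence leads to debiased GD.
\item[(c)] The comparison with the Bayes risk holds in finite samples. Its limit has a smaller constant and does not require the original assumption $\sigma^2+\xi^{-1}>1$.
\end{itemize}

\subsection{Related Work}

\paragraph{Attention and Gradient Descent.}
One layer of linear attention implements a GD step \citep{vonoswald2023}, and this solution is optimal for that architecture \citep{mahankali2023}. The finite-sample risk of an uncentered GD step is studied by \citet{duraisamy2024}. For softmax attention, \citet{chen2024} analyze training dynamics, and \citet{cui2024} show that two heads improve on one. \citet{boursier2025} and \citet{xu2026} obtain linear behavior from long prompts. Here the prompt is fixed and the KQ scale is small.

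\paragraph{Origins of the Tools.}
Expanding softmax at zero and cancelling the constant term with a second head is an idea of \citet{vonoswald2023}. The first-order expansion also appears in \citet[Lemma~E.1]{smart2025} and as a heuristic remark in \citet[Appendix~D.1]{he2025}. Closest to our first step is \citet[Appendix~F]{ching2026}, who apply Taylor's theorem to softmax as a function of a scalar scale in order to simulate linear attention. The power series of the approximate loss, and its split into odd and even terms, come from the discussion of training dynamics in \citet[\S4.2.2]{he2025}. The rotation that removes a sample mean is Helmert's classical device. Jensen's inequality for the trace of an inverse is a standard route to lower bounds in regression; see \citet[\S2.1]{mourtada2022}. Our contribution is to show that these tools suffice for the full theorem.

\paragraph{Comparison with Related Work.}
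The only earlier proof of the full theorem that we know is the original one. For (a), it estimates the softmax numerators and denominators separately, using three auxiliary functions and a concentration bound on the signs of the scores. We differentiate the normalized weights, so no denominator has to be estimated. For (b), it eliminates the dummy heads and then diagonalizes and inverts a matrix. We complete one square. For (c), it computes the risk of uncentered GD and three correction terms, evaluates the Bayes risk by the Marchenko--Pastur law, and then bounds the resulting radical. We compute one second moment and apply Jensen's inequality.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\smax(v)_\ell=e^{v_\ell}/\sum_j e^{v_j}$. The all-one vector is $\one$. The exponential of a matrix is taken entrywise, and $0^0=1$.

\section{Preliminaries}

\paragraph{Data Distribution.}
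Fix $d,L\ge1$ and $\sigma\ge0$. Draw independently
\[
\beta\sim\cN(0,I_d/d),\qquad x_\ell\sim\cN(0,I_d),\qquad \epsilon_\ell\sim\cN(0,\sigma^2),\qquad \ell\in[L]\cup\{q\},
\]
and set $y_\ell=\beta^\top x_\ell+\epsilon_\ell$. The first $L$ examples form $X\in\RR^{L\times d}$ and $y,\epsilon\in\RR^L$. A predictor $\yq$ is a function of the prompt $(X,y,x_q)$, and its risk is $\cE(\yq)=\EE[(y_q-\yq)^2]$. Let $\Bayes_{d,L}$ be the least risk of any predictor.

\paragraph{Attention and GD Predictors.}
A model with $H\ge2$ heads has parameter $\theta=(\omega,\mu)\in\RR^{2H}$, where $\omega^{(h)}$ and $\mu^{(h)}$ are the KQ and OV scalars of head $h$. With scores $s=Xx_q$, it outputs
\[
\yq(\theta)=\sum_{h=1}^H\mu^{(h)}F(\omega^{(h)}),\qquad F(t)=\langle y,\smax(ts)\rangle .
\]
Debiased GD with learning rate $\eta$ outputs
\[
\ygd(\eta)=\frac{\eta}{L}\sum_{\ell=1}^L y_\ell\,\bar x_\ell^\top x_q,\qquad \bar x_\ell=x_\ell-\frac1L\sum_{j=1}^Lx_j .
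\]

\paragraph{Approximate Loss.}
Put $\lambda=(1+\sigma^2)/L$. The approximate loss of \citet{he2025} is defined by
\[
\tL(\theta)=1+\sigma^2-2\mu^\top\omega+\mu^\top\bigl(\omega\omega^\top+\lambda\exp(d\,\omega\omega^\top)\bigr)\mu .
\]
The theorem concerns this explicit function, so its relation to the true risk is not needed. For $\gamma>0$, define
\[
\eta_\gamma=\frac{1}{1+\lambda\sinh(d\gamma^2)/\gamma^2},\qquad \mu_\gamma=\frac{\eta_\gamma}{2\gamma},\qquad \eta^*=\frac1{1+d\lambda}.
\]

\paragraph{Parameter Spaces.}
Let $\cH_+$, $\cH_-$ and $\cH_0$ collect the heads whose $\omega^{(h)}$ is positive, negative and zero, respectively. Heads in $\cH_0$ are called dummy heads. Let $\mu_+$, $\mu_-$ and $\mu_0$ be the sums of $\mu^{(h)}$ over these three sets. Define
\begin{align*}
\bS_\gamma&=\bigl\{\theta:\ \omega\in\{-\gamma,0,\gamma\}^H,\ \cH_+\ne\emptyset,\ \cH_-\neq\emptyset\bigr\},\\
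\sS_\gamma&=\bigl\{\theta:\ \omega^{(h)}=\gamma\sign(\mu^{(h)})\text{ for all }h,\ \mu_+=-\mu_-=\mu_\gamma\bigr\}\subseteq\bS_\gamma .
\end{align*}
The search space is $\bS=\bigcup_{\gamma>0}\bS_\gamma$, and the solution manifold is $\sS^*=\bigcup_{\gamma>0}\sS_\gamma$.\footnote{The original definition of $\bS$ is printed with $\min\{|\cH_+|,|\cH_-|\}>1$. We allow $\ge 1$ so as to include two-head models. The proof covers both conventions, because $\sS_\gamma$ contains a point with each admissible sign pattern: divide $\pm\mu_\gamma$ equally within $\cH_\pm$.}

\section{Statistical Properties of Multi-Head Attention}

The following statement contains the theorem of \citet{he2025}.

\begin{theorem}\label{thm:main}
In the setting above, the following hold.
\begin{itemize}
\item[(i)] \textup{\textbf{(Approximation)}} Let $\eta,\gamma>0$, and let $\theta\in\bS_\gamma$ satisfy $\mu_+=-\mu_-=\eta/(2\gamma)$ and $\mu_0=0$. Then, for every prompt,
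\[
|\yq(\theta)-\ygd(\eta)|\le\eta\gamma\,\|y\|_\infty\|s\|_\infty^2 ,
\]
which vanishes as $\gamma\to0^+$. For any $\delta\in(0,1)$, with probability at least $1-\delta$ this bound is at most
\[
8\eta\sqrt{1+\sigma^2}\cdot\gamma d\cdot\log^3(6L/\delta).
\]

\item[(ii)] \textup{\textbf{(Optimality)}} The minimum of $\tL$ over $\bS_\gamma$ is $1+\sigma^2-\eta_\gamma$, and every $\theta_\gamma\in\sS_\gamma$ attains it. This value is strictly increasing in $\gamma$, and
\[
\inf_{\RR^{2H}}\tL=\inf_{\bS}\tL=\inf_{\sS^*}\tL=\lim_{\gamma\to0^+}\tL(\theta_\gamma)=1+\sigma^2-\eta^* .
\]
Along any sequence in $\bS$ on which $\tL$ tends to this infimum, $\yq(\theta)\to\ygd(\eta^*)$ for every prompt. In particular, this holds for $\theta_\gamma$ as $\gamma\to0^+$.

\item[(iii)] \textup{\textbf{(Bayes Risk)}} Let $\sigma>0$. For all $d$ and $L$,
\begin{equation}\label{eq:finite}
\cE\bigl(\ygd(\eta^*)\bigr)=1+\sigma^2-\Bigl(1-\frac1L\Bigr)\eta^*,\qquad
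\Bayes_{d,L}\ge1+\sigma^2-\frac1{1+\sigma^2d/L}.
\end{equation}
If $L\to\infty$ and $d/L\to\xi\in(0,\infty)$, then
\begin{equation}\label{eq:ratio}
\frac{\lim\cE(\ygd(\eta^*))}{\liminf\Bayes_{d,L}}
\le1+\frac{\xi}{\sigma^2(1+\xi+\xi\sigma^2)^2}
\le1+\frac{1}{\sigma^{2}(1+\xi\sigma^2)(1+\sigma^2+\xi^{-1})}.
\end{equation}
\end{itemize}
\end{theorem}

Appendix~\ref{ap:main} contains the proof. We first match each part with the original statement.

In part (i), the condition $\mu_0=0$ is automatic when there are no dummy heads. For constant $\eta$, the bound is the original $\widetilde O(\sqrt{1+\sigma^2}\cdot\gamma d)$, where $\widetilde O$ hides logarithms. The hypotheses $L\gtrsim\log(1/\delta)$ and $\gamma\lesssim(\sqrt d\log(L/\delta))^{-1}$ are no longer needed.

In part (ii), the original describes the minimum as attained in $\sS^*$ by sending $\gamma\to0^+$. Our statement makes this limit explicit. Since $\eta_\gamma<\eta^*$, no fixed $\gamma>0$ reaches the infimum.

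In part (iii), the last expression in \eqref{eq:ratio} is the original bound. Its denominator is the limiting Bayes risk $\Bayes_{\xi,\sigma^2}$, whose formula is known from random matrix theory \citep{dobriban2018}. By working with the lower limit, we use neither that formula nor the existence of the limit.

\section{Discussions and Extensions}

\paragraph{Risk of the Attention Model.}
Part (iii) concerns the limiting predictor, but it transfers to attention itself. For $\theta_\gamma\in\sS_\gamma$, part (i) gives
\[
|\yq(\theta_\gamma)-\ygd(\eta^*)|\le\gamma\|y\|_\infty\|s\|_\infty^2+|\eta_\gamma-\eta^*|\cdot|\ygd(1)|.
\]
Both random variables on the right are square integrable. Hence, for fixed $d$ and $L$, the true risk $\cE(\yq(\theta_\gamma))$ tends to $\cE(\ygd(\eta^*))$ as $\gamma\to0^+$. This limit exceeds $\inf\tL$ by exactly $\eta^*/L$.

\paragraph{Logarithmic Factors.}
The original statement leaves the power of the logarithm unspecified, and its proof displays a square under the additional hypotheses. We use a cube to get one simple bound for all parameters. When $d\ge2\log(4L/\delta)$, taking $t=\pm\sqrt{\log(4L/\delta)}$ in \eqref{eq:mgf} below replaces $\log^3(6L/\delta)$ by $\log^{3/2}(4L/\delta)$.

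\section{Conclusion}

The approximation and optimality statements both reduce to the moments $\sum_h\mu^{(h)}(\omega^{(h)})^k$. The loss drives the first moment to $\eta^*$ and the others to zero, and Taylor's theorem then identifies the predictor as $\eta^*F'(0)$. The comparison with the Bayes risk requires only the mean of the posterior precision matrix. As in the original theorem, optimality refers to the approximate loss. We make no claim about global minimizers of the true risk or about convergence of training.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

Write $K=\|y\|_\infty\|s\|_\infty^2$ and $m_k=\sum_{h}\mu^{(h)}(\omega^{(h)})^k$ for $k\ge0$. On $\bS_\gamma$, these moments are
\begin{equation}\label{eq:moments}
m_0=\mu_++\mu_-+\mu_0,\qquad m_k=\gamma^k\bigl(\mu_++(-1)^k\mu_-\bigr)\quad\text{for }k\ge1.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}-(i): Approximation}

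\begin{proof}
Let $p=\smax(ts)$. Denote the mean and variance of the scores under $p$ by $a=\sum_\ell p_\ell s_\ell$ and $v=\sum_\ell p_\ell(s_\ell-a)^2$. Differentiating in $t$ gives
\[
p_\ell'=p_\ell(s_\ell-a),\qquad a'=v,\qquad p_\ell''=p_\ell\bigl((s_\ell-a)^2-v\bigr).
\]
At $t=0$ we have $p_\ell'=\bar x_\ell^\top x_q/L$, so $\ygd(\eta)=\eta F'(0)$. For every $t$ we have $\|p''\|_1\le2v\le2\|s\|_\infty^2$, so $|F''(t)|\le2K$. Taylor's theorem therefore gives $|F(t)-F(0)-tF'(0)|\le Kt^2$.

For any $\theta\in\bS_\gamma$, apply this to $\yq(\theta)=\mu_+F(\gamma)+\mu_-F(-\gamma)+\mu_0F(0)$ to get
\begin{equation}\label{eq:taylor}
\bigl|\yq(\theta)-m_0F(0)-m_1F'(0)\bigr|\le K\gamma^2\bigl(|\mu_+|+|\mu_-|\bigr).
\end{equation}
Under the hypotheses of (i), $m_0=0$, $m_1=\eta$, and the right side equals $\eta\gamma K$. The high-probability bound follows from the tail estimate for $K$ in Lemma~\ref{lem:tail}.
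\end{proof}

\subsection{Proof of Theorem \ref{thm:main}-(ii): Optimality}

\begin{proof}
\textbf{Step 1: Sum of Squares.}
Expanding the entrywise exponential gives
\[
\tL=\sigma^2+(1-m_1)^2+\lambda\sum_{k\ge0}\frac{d^k}{k!}m_k^2 .
\]
For $c\geq 0$ and $\eta=1/(1+c)$, we have $(1-m)^2+cm^2=1-\eta+(m-\eta)^2/\eta$. Use this with the term $k=1$, that is, with $c=d\lambda$. On all of $\RR^{2H}$,
\begin{equation}\label{eq:global}
\tL=1+\sigma^2-\eta^*+\frac{(m_1-\eta^*)^2}{\eta^*}+\lambda\sum_{k\ne1}\frac{d^k}{k!}m_k^2 .
\end{equation}
On $\bS_\gamma$, the odd moments satisfy $m_k=\gamma^{k-1}m_1$. The odd terms of the series thus add up to $cm_1^2$ with $c=\lambda\sinh(d\gamma^2)/\gamma^2$, and the same identity gives
\begin{equation}\label{eq:local}
\tL=1+\sigma^2-\eta_\gamma+\frac{(m_1-\eta_\gamma)^2}{\eta_\gamma}+\lambda\sum_{k\text{ even}}\frac{d^k}{k!}m_k^2 .
\end{equation}
By \eqref{eq:moments}, all squares in \eqref{eq:local} vanish exactly when $\mu_0=0$ and $\mu_+=-\mu_-=\mu_\gamma$. This holds on $\sS_\gamma$, which proves the claim for fixed $\gamma$. The function $\sinh(z)/z=1+z^2/3!+\cdots$ is strictly increasing for $z>0$, so $\eta_\gamma$ increases strictly to $\eta^*$ as $\gamma$ decreases to $0$. Together with the lower bound $\tL\ge1+\sigma^2-\eta^*$ from \eqref{eq:global}, this identifies the three infima.

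\medskip\noindent\textbf{Step 2: Limiting Predictor.}
Take a sequence in $\bS$ along which $\tL\to1+\sigma^2-\eta^*$. By \eqref{eq:global}, $m_1\to\eta^*$ and $m_0,m_2\to0$. By \eqref{eq:local}, $\eta_\gamma\to\eta^*$, and hence $\gamma\to0$. By \eqref{eq:moments}, the right side of \eqref{eq:taylor} equals $K\max\{|m_2|,\gamma|m_1|\}$, which tends to $0$. Therefore $\yq(\theta)\to\eta^*F'(0)=\ygd(\eta^*)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}-(iii): Bayes Risk}

\begin{proof}
\textbf{Step 1: Risk of Debiased GD.}
Let the rows of $U\in\RR^{(L-1)\times L}$ be an orthonormal basis of $\one^\perp$, so that $U^\top U=I_L-\one\one^\top/L$. Then
\[
g:=\sum_{\ell=1}^Ly_\ell\bar x_\ell=(UX)^\top(UX\beta+U\epsilon).
\]
The pair $(UX,U\epsilon)$ is independent of $\beta$ and has the law of the first $L-1$ rows of $(X,\epsilon)$. Given $\beta$, the vector $g$ is thus a sum of $L-1$ independent copies of $y_1x_1$, each with mean $\beta$. Since $\EE\|\beta\|_2^2=1$ and $\EE\|x_1\|_2^4=d(d+2)$,
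\[
\EE\|y_1x_1-\beta\|_2^2=\EE\bigl[(\|x_1\|_2^2/d+\sigma^2)\|x_1\|_2^2\bigr]-1=d(1+\sigma^2)+1 .
\]
Now $\ygd(\eta)=(\eta/L)\,g^\top x_q$. Averaging over $x_q$ and $\epsilon_q$ and splitting into bias and variance, we obtain
\begin{align*}
\cE\bigl(\ygd(\eta)\bigr)&=\sigma^2+\EE\Bigl\|\frac\eta Lg-\beta\Bigr\|_2^2
=\sigma^2+\Bigl(1-\frac{\eta(L-1)}{L}\Bigr)^2+\frac{\eta^2(L-1)}{L^2}\bigl(d(1+\sigma^2)+1\bigr)\\
&=1+\sigma^2-\Bigl(1-\frac1L\Bigr)\Bigl(2\eta-\frac{\eta^2}{\eta^*}\Bigr).
\end{align*}
Setting $\eta=\eta^*$ gives the equality in \eqref{eq:finite}.

\medskip\noindent\textbf{Step 2: Lower Bound on the Bayes Risk.}
Given the prompt, $\beta$ has density proportional to $\exp\bigl(-d\|\beta\|_2^2/2-\|y-X\beta\|_2^2/(2\sigma^2)\bigr)$. It is therefore Gaussian with covariance $M^{-1}$, where $M=dI_d+X^\top X/\sigma^2$. The Bayes risk is the expected conditional variance of $y_q$, namely
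\[
\Bayes_{d,L}=\sigma^2+\EE[x_q^\top M^{-1}x_q]=\sigma^2+\EE\tr(M^{-1}).
\]
A uniformly chosen eigenvalue of $M$ has mean $\EE\tr(M)/d=d+L/\sigma^2$. Jensen's inequality for $z\mapsto1/z$ gives
\[
\EE\tr(M^{-1})\ge\frac{d}{d+L/\sigma^2}=1-\frac1{1+\sigma^2d/L},
\]
which is the inequality in \eqref{eq:finite}.

\medskip\noindent\textbf{Step 3: Comparison.}
Put $A=1+\xi+\xi\sigma^2$ and $B=1+\xi\sigma^2$. By \eqref{eq:finite}, the risk of debiased GD tends to $1+\sigma^2-1/A$, while $\liminf\Bayes_{d,L}\ge1+\sigma^2-1/B=\sigma^2A/B$. The ratio in \eqref{eq:ratio} is thus at most
\[
1+\frac{1/B-1/A}{\sigma^2A/B}=1+\frac{\xi}{\sigma^2A^2}\le1+\frac{1}{\sigma^2B\cdot(A/\xi)} .
\]
Since $A/\xi=1+\sigma^2+\xi^{-1}$, this is \eqref{eq:ratio}.
\end{proof}

\section{Proof of the Concentration Lemma}

\begin{lemma}\label{lem:tail}
For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
K\le8\sqrt{1+\sigma^2}\cdot d\cdot\log^3(6L/\delta).
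\]
\end{lemma}

\begin{proof}
Let $Y=y_\ell/\sqrt{1+\sigma^2}$. Given $\beta$, we have $y_\ell\sim\cN(0,\|\beta\|_2^2+\sigma^2)$, and $d\|\beta\|_2^2\sim\chi_d^2$. For $t^2\le d/2$ and $u=t^2/(1+\sigma^2)$, it follows that
\begin{equation}\label{eq:mgf}
\EE e^{tY}=e^{u\sigma^2/2}(1-u/d)^{-d/2}\le e^{u\sigma^2/2+u}\le e^{t^2},
\end{equation}
where we used $(1-z)^{-1}\le e^{2z}$ on $[0,1/2]$. Markov's inequality with $t=\pm1/2$ gives $\PP(|Y|>2r)\le3e^{-r}$. The same bound holds for $s_\ell/\sqrt d$, which has the law of $Y$ at $\sigma=0$ because $x_q/\sqrt d$ has the law of $\beta$. Take $r=\log(6L/\delta)$ and a union bound over these $2L$ variables. With probability at least $1-\delta$, both $\|y\|_\infty\le2r\sqrt{1+\sigma^2}$ and $\|s\|_\infty\le2r\sqrt d$ hold, and the claim follows.
\end{proof}

\end{document}
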